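# Long-Horizon Purely Epistemic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a purely epistemic Markov decision process (EMDP), an agent runs noisy tests on a hidden state that never changes. Sabbadin, Lang and Ravoanjanahary proved that policy existence is PSPACE-complete when the horizon is short and the number of states is unrestricted. We determine the complexity of the problem when the horizon is written in binary. It is EXPTIME-complete, even with two states, five observations, a fixed number of tests and no costs. Two states also suffice for PSPACE-hardness at short horizons. We then give two polynomial-space algorithms for binary horizons, for rewards defined by a list of terminal decisions. The first is exact when each test answers uniformly among its possible answers. It shows that STATE DISAMBIGUATION with a binary query budget is PSPACE-complete, although it was expected to lie outside PSPACE. The second handles arbitrary tests, with inverse-polynomial additive error. It relies on the fact that a near-optimal policy needs a number of adaptive rounds that is independent of the horizon.

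## Introduction

Diagnosis, preference elicitation and the design of experiments have a common structure: the agent acts in order to learn about the world, and its actions leave the world as it was. Sabbadin, Lang and Ravoanjanahary (2007) isolated this class of partially observable Markov decision processes (POMDPs) under the name EMDP. Their main result is that short-horizon policy existence is PSPACE-complete, as it is for general POMDPs (Papadimitriou & Tsitsiklis 1987). The lower bound comes from the STATE DISAMBIGUATION problem of Conitzer and Sandholm (2003), and uses a number of states that grows with the input.

A weak test may have to be repeated a great many times, so it is natural to write the horizon in binary. For STATE DISAMBIGUATION with this encoding, Sabbadin et al. give an EXPSPACE upper bound and judge membership in PSPACE unlikely (their footnote 6). Recent classifications of finite-horizon problems keep the horizon in unary (Brice et al. 2026; Bovy et al. 2026).

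This paper asks how hard long horizons are, and whether the hardness requires many states. We first show that policy existence is EXPTIME-complete for binary horizons and PSPACE-complete for unary horizons, in both cases with only two states. We then turn to tests with uniformly distributed answers, which include those of STATE DISAMBIGUATION, and show that binary horizons can be handled in polynomial space. Finally, we show that for arbitrary tests the optimal value can be approximated within $\varepsilon$ in space polynomial in the input size and $1/\varepsilon$.

## Epistemic Markov Decision Processes

### Definition

An EMDP consists of:

- finite nonempty sets $\mathcal S$, $\mathcal A$ and $\mathcal O$ of *states*, *tests* and *observations*;
- the probability $O(s,a,o)$ that test $a$ returns $o$ in state $s$;
- a cost $c(a)\ge 0$ for each test;
- a terminal reward $\mathcal R(b)$ for each *belief* $b$, that is, each distribution over $\mathcal S$;
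- an initial belief $b_0$ and a horizon $H$.

The state is drawn once from $b_0$, and each execution of a test uses fresh randomness. A policy maps each history of tests and observations to a test or to *stop*, and performs at most $H$ tests. Its value is the expected reward of the final belief minus the expected total cost. We write $V^*$ for the optimal value.

POLICY EXISTENCE asks whether $V^*\ge G$ for a given rational $G$. The problem is *short-term* if $H$ is written in unary, and *long-term* if $H$ is written in binary. All other numbers are rationals written in binary. As in (Sabbadin et al. 2007), $\mathcal R$ must be computable in polynomial time, and we take its values to be rational. Our polynomial-space algorithms concern the following rewards.

**Definition 1** *A* decision reward *is given by a list of decisions $d$, each with a precondition $X_d\subseteq\mathcal S$ and a payoff $u_d:\mathcal S\to[0,1]$. One* default *decision has precondition $\mathcal S$. Decision $d$ is* admissible *at $b$ if $b(X_d)=1$, and*
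$$\mathcal R(b)=\max\Big\{\sum_s b(s)u_d(s)\ :\ d\text{ is admissible at }b\Big\}.$$

Up to normalization, this covers all finite Bayesian decision problems. It also covers the first two reward families of Sabbadin et al., which pay for knowing the state or knowing that it lies in a given set. The simplest case is the *disambiguation reward*, which is $1$ if $b$ is concentrated on one state and $0$ otherwise.

### Unnormalized belief states

For a nonnegative vector $x$ indexed by $\mathcal S$, put
$$\|x\|=\sum_s x(s),\qquad x_a^o(s)=x(s)\,O(s,a,o),\qquad \hat{\mathcal R}(x)=\|x\|\,\mathcal R(x/\|x\|),$$
with $\hat{\mathcal R}(0)=0$. Throughout, $0^0=1$, $e_i$ is a unit vector, and $|n|$ is the sum of the entries of a nonnegative vector $n$.

Updates commute. A history in which each pair $(a,o)$ occurs $n_{ao}$ times therefore leads from $b_0$ to
$$x_n(s)=b_0(s)\prod_{a,o}O(s,a,o)^{n_{ao}}.\tag{1}$$

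### Computing the optimal value

Let $W(x,t)$ be $\|x\|$ times the optimal value from belief $x/\|x\|$ with $H-t$ tests left, and let $W(0,t)=0$. Then $V^*=W(b_0,0)$, $W(x,H)=\hat{\mathcal R}(x)$, and for $t<H$,
$$W(x,t)=\max\Big\{\hat{\mathcal R}(x),\ \max_a\Big[-c(a)\|x\|+\sum_oW(x_a^o,t+1)\Big]\Big\}.\tag{2}$$

**Proposition 1** *Long-term* POLICY EXISTENCE *is in* EXPTIME.

**Proof** By (1), it suffices to tabulate $W(x_n,|n|)$ for at most $(H+1)^{|\mathcal A||\mathcal O|}$ vectors $n$. The numbers $\hat{\mathcal R}(x_n)$ and $c(a)\|x_n\|$ can be computed in exponential time, and the product of all their denominators has exponentially many bits. After scaling by this product, (2) is a recurrence on integers. Each of its $H$ levels adds $O(\log(|\mathcal O|+1))$ bits. □

## Complexity of policy existence in two-state EMDPs

This section proves our main result.

**Proposition 2** *Consider EMDPs with two states, five observations, a uniform initial belief, zero costs and the disambiguation reward.*

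1. *Short-term* POLICY EXISTENCE *is* PSPACE*-complete.*
2. *Long-term* POLICY EXISTENCE *is* EXPTIME*-complete, even when the number of tests is bounded by an absolute constant.*

*Both lower bounds also hold for approximating $V^*$ within an additive error given in binary.*

In such an EMDP the belief is a single number, and every test is available at every step. The reduction must store a computation in that number and make it unprofitable to use a test out of turn. We pass through two promise problems. Each reduction maps positive instances to positive instances and negative instances to negative instances.

### Token games

**Definition 2 (TOKEN GAME)** *We are given:*

- *a finite set $P$ of places, a goal place $p_*$ and an initial marking $M_0\in\mathbb N^P$;*
- *a finite set of rules $\rho=(\rho^-,\rho^0,\rho^1)$, each a triple of vectors in $\mathbb N^P$;*
- *an integer $T\ge1$ and a rational $\gamma\in(0,1]$.*

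*At marking $M$ the player may fire any rule with $M\ge\rho^-$. A fair bit $j$ is then drawn and shown, and the marking becomes $M-\rho^-+\rho^j$. The instance is* positive *if some strategy puts a token on $p_*$ within $T$ firings with probability $1$. It is* negative *if every strategy, however long it plays, does so with probability at most $1-\gamma$.*

**Lemma 1** *(i) Every language in* PSPACE *reduces in polynomial time to* TOKEN GAME*, with $T$ and all vector entries polynomially bounded. (ii) Every language $L$ in* EXPTIME *reduces in polynomial time to* TOKEN GAME*, with numbers of places and rules that depend only on $L$.*

Part (i) is the usual game against nature (Papadimitriou 1985). For (ii), replacing the universal choices of an alternating machine by coins would give a doubly exponentially small $\gamma$. We use instead the sum-check protocol of Lund et al. (1992), applied layer by layer as in (Goldwasser, Kalai & Rothblum 2015). We include the argument for completeness.

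**Proof** (i) Take a quantified Boolean formula with variables $y_1,\dots,y_k$, quantified in this order, and clauses $C_1,\dots,C_l$. Use one place for each literal, and places $p_1,\dots,p_{k+l+1}$. The goal is $p_{k+l+1}$, and initially there is a single token, on $p_1$.

If $y_i$ is existential, two rules replace $p_i$ by $p_{i+1}+y_i$ and by $p_{i+1}+\neg y_i$ respectively. If $y_i$ is universal, these are the two outcomes of one rule. For each literal $\lambda$ of $C_j$, a rule replaces $p_{k+j}+\lambda$ by $p_{k+j+1}+\lambda$.

A true formula gives a sure win in $T=k+l$ firings. For a false formula, the coins follow a falsifying strategy with probability at least $\gamma=2^{-k}$.

(ii) *Arithmetization.* Fix a one-tape exponential-time machine for $L$, and let $w$ be an input. For some $k$ polynomial in $|w|$, its computation can be written as words $z_0,\dots,z_{2^k}$ over a fixed alphabet $\Gamma$. Positions are taken modulo $2^k$, and a fixed local rule gives
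$$z_{t+1}(j)=\Phi\big(z_t(j-1),z_t(j),z_t(j+1)\big).$$
We arrange that $w\in L$ if and only if $z_{2^k}(0)$ is a designated symbol $\mathit{acc}$.

Let $\mathbb F$ be the smallest field of characteristic $2$ with at least $2^{k+1}k(3|\Gamma|+8)$ elements. Embed $\Gamma$ in $\mathbb F$, and interpolate $\Phi$ by a polynomial of degree less than $|\Gamma|$ in each variable. Identify positions with $\{0,1\}^k$. Let $Z_t$, $\mathrm{Eq}$ and $\mathrm{Su}$ be the multilinear extensions of $z_t$, of equality, and of the successor relation modulo $2^k$. For all $y\in\mathbb F^k$,
$$Z_{t+1}(y)=\sum_{i,j,l\in\{0,1\}^k}\mathrm{Eq}(y,j)\,\mathrm{Su}(i,j)\,\mathrm{Su}(j,l)\,\Phi\big(Z_t(i),Z_t(j),Z_t(l)\big),\tag{3}$$
because both sides are multilinear in $y$ and agree on $\{0,1\}^k$. The summand has degree at most $|\Gamma|+2$ in each of the $3k$ summation variables.

*A machine with guesses and coins.* The machine starts from the claim $Z_{2^k}(0)=\mathit{acc}$. It turns a claim $Z_{t+1}(y)=v$ into a claim about $Z_t$ as follows.

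1. For each summation variable of (3) in turn, it guesses a polynomial $h$ of degree at most $|\Gamma|+2$. This is meant to be the sum over the later variables, as a function of the current one. It rejects unless $h(0)+h(1)=v$. It then draws $\xi\in\mathbb F$ uniformly, fixes the variable to $\xi$, and sets $v:=h(\xi)$.
2. The claim is now that the summand equals $v$ at certain points $i,j,l\in\mathbb F^k$. Let $\ell$ be the curve of degree at most $2$ that passes through these points at three fixed distinct parameters $\xi_1,\xi_2,\xi_3$. The machine guesses a polynomial $h$ of degree at most $2k$, meant to be $Z_t\circ\ell$. It rejects unless the claim holds with $h(\xi_1),h(\xi_2),h(\xi_3)$ in place of $Z_t(i),Z_t(j),Z_t(l)$. It draws $\xi$ uniformly and continues with the claim $Z_t(\ell(\xi))=h(\xi)$.

The final claim, about $Z_0$, is checked directly. The polynomials $Z_0$, $\mathrm{Eq}$ and $\mathrm{Su}$ are evaluated from their interpolation sums, and $\mathbb F$ is constructed by exhaustive search. Only the current claim and the data of the current step are stored. So the machine uses polynomial space and exponential time on every path.

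If $w\in L$, correct guesses always lead to acceptance. If a claim is false, a guess that passes the check differs from the intended polynomial. The next claim is then true with probability at most the degree bound divided by $|\mathbb F|$. Hence, for $w\notin L$, every way of guessing accepts with probability at most
$$2^k\big(3k(|\Gamma|+2)+2k\big)/|\mathbb F|\le 1/2.$$

*Tokens.* Apply the standard simulation of a one-tape machine by counters (Minsky 1967), which stores the two halves of the tape as integers. Keep binary guesses and coin tosses as branching instructions. The resulting program depends only on $L$, and $w$ determines the initial counter values. There are polynomial-time computable integers $U,T=2^{\mathrm{poly}(|w|)}$ that bound the counters and the running time on all paths.

Use one place for each program line. For each counter, use places $\kappa$ and $\bar\kappa$ that hold its value and $U$ minus its value. Every rule moves the single line token, and in addition:

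- an increment moves a token from $\bar\kappa$ to $\kappa$, and a decrement does the reverse;
- the nonzero branch of a counter test removes and restores one token of $\kappa$;
- the zero branch removes and restores $U$ tokens of $\bar\kappa$.

A guess is a pair of rules, and a coin toss is a rule with two outcomes. The simulation is exact. Take the accepting line as goal and $\gamma=1/2$. □

### Removing the preconditions

**Definition 3 (LANDING GAME)** *We are given a finite set of moves, an integer $H\ge1$ and a rational $\gamma\in(0,1]$. Move $a$ has outcomes $j\in\{0,1,2\}$, with rational probabilities $\pi_{aj}\ge0$ and integer displacements $d_{aj}$. The player makes exactly $H$ moves, sees each outcome, and may use any move at any time. Let $Y$ be the sum of the displacements. The instance is* positive *if some strategy has $\Pr(Y=0)=1$, and* negative *if every strategy has $\Pr(Y\ne0)\ge\gamma$.*

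**Lemma 2** TOKEN GAME *reduces in polynomial time to* LANDING GAME*. A game with $r$ rules gives $r+|P|+2$ moves, and $H$ is polynomial in $T$ and the sum of all vector entries.*

**Proof** Let $Q$ bound all $|\rho^0|$ and $|\rho^1|$. Set
$$H=T+1+|M_0|+TQ,\qquad \alpha=\gamma/(2H).$$
We first describe a game on positions $(M,f)\in\mathbb Z^P\times\mathbb Z$. It starts at $(M_0,-1)$, and the player wins if the position after $H$ moves is $(0,0)$. The moves are:

- *fire $\rho$*: for each $j\in\{0,1\}$, with probability $(1-\alpha)/2$, add $(\rho^j-\rho^-,0)$. With probability $\alpha$, add $(-\rho^-,1)$. We call this last outcome an *audit*;
- *claim*: add $(-e_{p_*},1)$;
- *discard $p$*: add $(-e_p,0)$;
- *wait*: add nothing.

Suppose the token game is positive. Follow its winning strategy until an audit occurs or the goal is marked, and in the second case claim. After at most $T+1$ moves we have $f=0$, $M\ge0$ and $|M|\le|M_0|+TQ$. Discarding all tokens and then waiting wins surely.

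Suppose the token game is negative, and fix a strategy in the new game. Call firings and claims *active*. An active move is *illegal* if $M\not\ge\rho^-$ when it is chosen, or $M\not\ge e_{p_*}$ in the case of a claim. Let $I$ be the event that an illegal move is made.

The first illegal move increases $f$ with probability at least $\alpha$. When it does, it leaves $f\ge0$ and a negative coordinate in $M$. If no active move follows, that coordinate stays negative. Otherwise the next active move makes $f\ge1$ with probability at least $\alpha$, and $f$ never decreases. Thus
$$\Pr(\text{lose})\ge\alpha^2\Pr(I).\tag{4}$$

A winning play must increase $f$. So a winning play outside $I$ either contains an audit, or reaches a claim with no audit and no illegal move. The first event has probability at most $\alpha H=\gamma/2$.

To bound the second, generate each firing from an audit coin and an independent fair bit. In the token game, use the same fair bits and imitate the given strategy as if no audit occurred. Skip discards and waits, and halt at the first claim or illegal move. As long as no audit has occurred, the token marking dominates $M$. So the imitated firings are allowed, and a legal claim finds the goal marked. The second event therefore has probability at most $1-\gamma$.

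It follows that $\Pr(\text{lose})+\Pr(I)\ge\gamma/2$. With (4) this gives $\Pr(\text{lose})\ge\alpha^2\gamma/4$, which we take as the new gap.

It remains to pass to one dimension. Choose an integer $\Lambda$, of polynomial bit length, that exceeds the absolute value of every coordinate reachable in $H$ moves. Number the coordinates from $0$ and put $\lambda(v)=\sum_i v_i\Lambda^i$. If a reachable position $v$ is nonzero, its first nonzero coordinate is not divisible by $\Lambda$, so $\lambda(v)\ne0$. Replace each added vector $v$ by the displacement $H\lambda(v)+\lambda(M_0,-1)$. Then $Y$ is $H$ times the image under $\lambda$ of the final position, and $Y=0$ exactly when the player wins. □

### From landing games to two states

We make the log-likelihood ratio of the two states track the total displacement. The probability that the state remains unknown will then be almost proportional to $\mathbb E\cosh(\zeta Y)$ for a small $\zeta$. This quantity is smallest when $Y=0$. To keep all probabilities rational, we replace the exponential function by $\psi(y)=1+y+y^2/2$.

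**Definition 4** *Given a landing game, put*
$$D=\max\{1,\max_{a,j}|d_{aj}|\},\qquad \zeta=\frac{\gamma}{100(DH)^3},\qquad\Delta=\gamma\zeta^2.$$
*The associated instance of* POLICY EXISTENCE *has:*

- *states $s_+,s_-$ with the uniform belief, and observations $0,1,2,+,-$;*
- *one test of cost $0$ for each move $a$, with*
$$O(s_\pm,a,j)=\pi_{aj}\,\psi\big(\zeta(\pm d_{aj}-D)\big)\qquad(j=0,1,2);$$
- *all remaining probability on observation $+$ in state $s_+$, and on observation $-$ in state $s_-$;*
- *horizon $H$, the disambiguation reward, and threshold $G=1-\psi(-\zeta DH)(1+\Delta/4)$.*

All arguments of $\psi$ here lie in $[-1,0]$, where $1/2\le\psi\le1$. So the instance is well defined, and it can be written down in polynomial time.

**Lemma 3** *If the landing game is positive then $V^*\ge G+\Delta/16$. If it is negative then $V^*\le G-\Delta/16$.*

**Proof** Observations $+$ and $-$ reveal the state. An observation in $\{0,1,2\}$ that is possible in one state is possible in both. Tests are free and certainty is never lost, so we may assume that policies perform exactly $H$ tests.

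The value of such a policy is $1-F$, where $F$ is the probability that all observations lie in $\{0,1,2\}$. On these histories, policies are exactly the strategies of the landing game. If $d_1,\dots,d_H$ are the successive displacements in that game, then
$$F=\frac12\,\mathbb E\Big[\prod_{t=1}^H\psi\big(\zeta(d_t-D)\big)+\prod_{t=1}^H\psi\big(\zeta(-d_t-D)\big)\Big].$$

The derivative of $\ln\psi(y)-y$ is $-y^2/(2\psi(y))$, and $\psi\ge1/2$ everywhere. Hence $|\ln\psi(y)-y|\le|y|^3/3$. Apply this to the factors of either product and to $\psi(-\zeta DH)$. The errors add up to at most
$$\frac{H(2\zeta D)^3+(\zeta DH)^3}{3}\le3(\zeta DH)^3=0.03\Delta.$$
Therefore
$$e^{-0.03\Delta}\,\mathbb E\cosh(\zeta Y)\ \le\ \frac{F}{\psi(-\zeta DH)}\ \le\ e^{0.03\Delta}\,\mathbb E\cosh(\zeta Y).$$

In the positive case, some policy makes the middle term at most $e^{0.03\Delta}\le1+\Delta/8$. In the negative case, $Y$ is a nonzero integer with probability at least $\gamma$, so $\mathbb E\cosh(\zeta Y)\ge1+\Delta/2$. For every policy the middle term is then at least $(1-0.03\Delta)(1+\Delta/2)\ge1+3\Delta/8$. Both claims follow because $\psi(-\zeta DH)\ge1/2$. □

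**Proof of Proposition 2** Long-term membership is Proposition 1. For short-term membership, evaluate (2) depth first. The depth is polynomial, and all values have a common denominator of polynomial length.

Lemmas 1(i), 2 and 3 give PSPACE-hardness with polynomially bounded $H$. Lemmas 1(ii), 2 and 3, applied to one fixed EXPTIME-complete language, give EXPTIME-hardness with a fixed number of tests. In both cases $\Delta$ has polynomially many bits, and an approximation of $V^*$ within $\Delta/32$ decides the instance. □

In the short-term case the number of tests cannot also be fixed unless P = PSPACE, since the table of Proposition 1 would then have polynomial size.

The hardness does not depend on the discontinuity of the reward. On unrevealing histories, the products in Lemma 3 and their partial products lie in $[1-2\zeta DH,1]\subseteq[0.98,1]$, so neither state has posterior probability above $3/4$. With the continuous reward $\mathcal R(b)=\max\{b(s_+),b(s_-),3/4\}$, the value becomes $1-F/4$ and the same proof applies.

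## Uniform EMDP

The preceding reduction needs tests whose answers carry different finite likelihood ratios. We now study a class in which this cannot happen.

**Definition 5** *An EMDP is* uniform *(a U-EMDP) if every distribution $O(s,a,\cdot)$ is uniform on its support.*

Deterministic EMDPs are uniform. So are the instances of STATE DISAMBIGUATION. There, a query is a family of subsets covering $\mathcal S$, and its answer is drawn uniformly among the subsets that contain the true state. The agent may ask $N$ free queries and earns a utility $u(s)\ge0$ if it identifies $s$ with certainty. Conitzer and Sandholm (2003) proved that deciding whether the optimal expected utility reaches a given threshold is PSPACE-hard.

### Polynomial-space evaluation of recurrences

The values in (2) can have exponentially many bits. The following standard lemma, in the spirit of (Borodin 1977), avoids storing them.

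**Lemma 4** *Let $p$ be at least the input size. Consider integers of at most $2^p$ bits, indexed by strings of length at most $p$. Suppose that:*

- *each is either a constant of at most $p$ bits, or the sum, product or maximum of a list of at most $2^p$ others;*
- *the constant, or the operation, the length of the list and its $i$-th index, can be computed in space $p$;*
- *the recursion has depth at most $p$.*

*Then the sign and any bit of each integer can be computed in space polynomial in $p$.*

**Proof** The sum, maximum and product of a list of binary integers can be computed in space logarithmic in the total length of the list (for the product, see Hesse, Allender & Barrington 2002). Here that space is $O(p)$. Run the appropriate algorithm, keep only the requested output bit, and obtain each input bit by a recursive call. At most $p$ calls are open at once. □

We apply the lemma to decision rewards as follows. Let $q$ be the product of all denominators in the instance. For a vector $x$ obtained from $b_0$ by at most $H$ updates, each $q^{H+1}x(s)$ is a product of $H+1$ integers of polynomial length. The support of $x$ determines the admissible decisions. So $q^{H+2}\hat{\mathcal R}(x)$ and $-q^{H+2}c(a)\|x\|$ are expressions of constant depth of the required kind.

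The recurrences below combine these quantities by sums, maxima and multiplication by nonnegative integers. Scaling by $q^{H+2}$ therefore turns them into recurrences on integers. The remaining task is to make their depth polynomial.

### Policy existence for U-EMDP is PSPACE-complete

**Proposition 3** *Long-term* POLICY EXISTENCE *for U-EMDPs with decision rewards is* PSPACE*-complete.*

**Proof** Hardness follows from the result of Conitzer and Sandholm, after scaling the utilities into $[0,1]$.

For membership, let $S_a^o=\{s:O(s,a,o)>0\}$, and let $w_a(s)$ be the common value of the nonzero probabilities $O(s,a,\cdot)$. For $X\subseteq\mathcal S$ and $k\in\mathbb N^{\mathcal A}$ with $|k|\le H$, put
$$x_{X,k}(s)=\mathbf 1[s\in X]\;b_0(s)\prod_a w_a(s)^{k_a}.$$
Then $b_0=x_{\mathcal S,0}$, and observing $o$ after test $a$ turns $x_{X,k}$ into $x_{X\cap S_a^o,\,k+e_a}$. Write $W(X,k)$ for $W(x_{X,k},|k|)$, so that $W(\emptyset,k)=0$.

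Fix a nonempty $X$. We separate the observations that preserve $X$ from those that shrink it, by setting
$$\mu_a=\#\{o:X\subseteq S_a^o\},\qquad g_a(k)=-c(a)\|x_{X,k}\|+\sum_{o:\,X\not\subseteq S_a^o}W(X\cap S_a^o,k+e_a).$$
For $|k|<H$, recurrence (2) becomes
$$W(X,k)=\max\Big\{\hat{\mathcal R}(x_{X,k}),\ \max_a\big[g_a(k)+\mu_aW(X,k+e_a)\big]\Big\}.\tag{5}$$
Each test now has only one successor with the same set $X$. Thus (5) optimizes over paths, which can be cut in half as in (Savitch 1970).

For $k\le k'$ with $|k'|\le H$, write $\mu^{k'-k}=\prod_a\mu_a^{k'_a-k_a}$. Define
$$J(k,k')=\max\ \sum_{i=0}^{l-1}\mu^{k^{(i)}-k}\,g_{a_i}(k^{(i)}),$$
where $l=|k'-k|$ and the maximum is over all paths $k=k^{(0)},\dots,k^{(l)}=k'$ with $k^{(i+1)}=k^{(i)}+e_{a_i}$. Since every $\mu_a$ is nonnegative, unfolding (5) gives
$$W(X,k)=\max_{k'\ge k,\ |k'|\le H}\big[J(k,k')+\mu^{k'-k}\,\hat{\mathcal R}(x_{X,k'})\big].\tag{6}$$
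We have $J(k,k)=0$ and $J(k,k+e_a)=g_a(k)$. For $l\ge2$, splitting a path at its midpoint gives
$$J(k,k')=\max_{\substack{k\le k''\le k'\\ |k''-k|=\lfloor l/2\rfloor}}\big[J(k,k'')+\mu^{k''-k}J(k'',k')\big].\tag{7}$$

Equations (6) and (7) express $W(X,\cdot)$, in depth $O(\log(H+2))$, in terms of values $W(X',\cdot)$ with $X'\subsetneq X$. The total depth is therefore $O(|\mathcal S|\log(H+2))$.

Indices have polynomial length and lists have at most exponential length. Moreover $0\le W\le1$, $|g_a|\le c(a)+|\mathcal O|$ and $\mu^{k'-k}\le|\mathcal O|^H$. So all scaled integers have at most exponentially many bits. Lemma 4 computes the sign of $W(\mathcal S,0)-G$ in polynomial space. □

**Corollary 1** STATE DISAMBIGUATION *is* PSPACE*-complete when the number $N$ of queries is written in binary.*

## Approximation of long-term EMDPs

The gap in Lemma 3 is exponentially small. We show that for long horizons this is unavoidable unless PSPACE = EXPTIME. In this section the tests are arbitrary.

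### Policies with few rounds

In a *round*, the agent chooses a test and a number of repetitions in the light of earlier observations, and then performs all these repetitions. The total number of tests must still be at most $H$.

**Proposition 4** *Consider an EMDP with a decision reward, $m$ tests and $K$ observations, and let $0<\varepsilon\le1/2$. Some policy with at most*
$$B=\lceil 2\cdot10^5\,m^2K/\varepsilon^5\rceil$$
*rounds on every branch has value at least $V^*-\varepsilon$.*

We simulate an optimal policy from observations fetched in batches. Unused observations waste part of the horizon. We recover that part by occasionally showing the simulated policy an old observation. Mixing resampled data with fresh data is the idea of sample amplification (Axelrod et al. 2020; 2024), which we use here inside an adaptive policy.

**Proof** Put
$$C=3/\varepsilon,\qquad \eta=\varepsilon^4/(5000mK),\qquad\theta=\eta/(8m).$$
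If $H\le B$ there is nothing to prove. So assume $H>B\ge40m/(\eta\varepsilon)$.

*Step 1: bounding the cost.* Label each leaf of an optimal policy with a best admissible decision $d$. The *score* of a run in state $s$ is $u_d(s)$ minus the total cost, and its expectation is $V^*$. Since $V^*\ge0$, the expected cost is at most $1$.

Modify the policy to stop, with the default decision, before any test that would take the total cost above $C$. By Markov's inequality this happens with probability at most $1/C$. The resulting policy $\sigma$ has scores in $[-C,1]$ and expected score at least $V^*-\varepsilon/3$.

Let $H_a=\min\{H,C/c(a)\}$, with $H_a=H$ if $c(a)=0$. If $N_a$ is the number of uses of $a$ on a branch of $\sigma$, then
$$\sum_a \frac{N_a}{H_a}\le\sum_aN_a\Big(\frac1H+\frac{c(a)}C\Big)\le2.$$
Put $L_a=\lfloor\theta H_a\rfloor$. Call $a$ *frequent* if $L_a\ge1$, and *rare* otherwise. A frequent test has $L_a\ge\theta H_a/2$, and a rare test has $\theta H_a<1$. Hence, on every branch,
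$$\sum_{a\text{ frequent}}\frac{N_a}{L_a}+\sum_{a\text{ rare}}N_a\ \le\ \frac4\theta\ \le\ \frac H2.\tag{8}$$

*Step 2: the simulation.* We ignore the horizon until Step 4. For each frequent test $a$, first perform a *pilot* round of $L_a$ repetitions. Draw independent bits $\xi_1,\dots,\xi_H$, each equal to $1$ with probability $\eta$. Then run $\sigma$ and answer its requests as follows.

- A rare test is performed once, in a round of its own.
- Suppose the $i$-th request for a frequent test, counting all frequent tests together, asks for $a$. If $\xi_i=1$, return a uniformly random entry of the pilot of $a$, drawn with replacement. If $\xi_i=0$, return the next unused entry of a buffer for $a$. If that buffer is empty, first fill it by a new round of $L_a$ repetitions.

When $\sigma$ stops, stop and take its decision.

Every pair $(a,o)$ shown to $\sigma$ has really been observed. So every state compatible with the real history is compatible with the simulated one. In particular, the simulated history is a possible branch of $\sigma$, and the final decision is admissible at the real belief.

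By (8), there are at most $2m+4/\theta\le B$ rounds. The pilot and the unused buffer entries account for at most $2L_a$ executions of $a$. Altogether these extra tests number at most $2m\theta H=\eta H/4$, and they cost at most $2m\theta C\le\varepsilon/100$.

*Step 3: accuracy.* Fix the state $s$ and the pilots. For a frequent test $a$, let $p_a=O(s,a,\cdot)$, and let $\hat p_a$ be the empirical distribution of its pilot. Given the simulated past, the answer to a request for $a$ has distribution $q_a=(1-\eta)p_a+\eta\hat p_a$. Bounding relative entropy by $\chi^2$-divergence, with sums over the support of $p_a$, we get
$$\mathrm{KL}(p_a\|q_a)\le\sum_o\frac{(p_a(o)-q_a(o))^2}{q_a(o)}\le2\eta^2\sum_o\frac{(\hat p_a(o)-p_a(o))^2}{p_a(o)}.$$
Since $\hat p_a(o)$ has mean $p_a(o)$ and variance at most $p_a(o)/L_a$, the right side averages over the pilots to at most $2\eta^2K/L_a$.

By the chain rule, the relative entropy of a genuine run of $\sigma$ with respect to the simulated run is
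$$\sum_{a\text{ frequent}}\mathbb E_s[N_a]\;\mathrm{KL}(p_a\|q_a).$$
Here $\mathbb E_s$ refers to the genuine run, so it does not depend on the pilots. By (8), the average of this sum over the pilots is at most $8\eta^2K/\theta=64mK\eta$.

Pinsker's inequality and Jensen's inequality now bound the total variation distance between the genuine and simulated laws of the pair (state, history) by
$$\sqrt{32mK\eta}=0.08\,\varepsilon^2.$$
The scores of $\sigma$ range over an interval of length $1+C\le4/\varepsilon$. Its expected score therefore changes by at most $0.32\,\varepsilon$.

*Step 4: the horizon.* Let $Z=\xi_1+\dots+\xi_{\lceil H/2\rceil}$. Suppose $\sigma$ makes $r$ rare requests. By (8), $r\le H/2$. There are at most $H-r$ frequent requests, and at least $Z$ of the first $H-r$ bits equal $1$. So at most $H-r-Z$ requests are served from buffers, and the number of real tests is at most $H-Z+\eta H/4$.

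We have $\mathbb EZ\ge\eta H/2$ and $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality,
$$\Pr(Z<\eta H/4)\le8/(\eta H)\le\varepsilon/5.$$
Make the simulation stop, with the default decision, before any round that would exceed the horizon. This lowers the expected score by at most $\varepsilon/5$.

The total loss is at most $(1/3+0.01+0.32+0.2)\varepsilon<\varepsilon$. The bits $\xi_i$ and the resampling indices can be drawn in advance, independently of the state and the tests. Fixing them suitably gives a deterministic policy with expected score at least $V^*-\varepsilon$. Its decisions are admissible, so its value is at least its expected score. □

### Approximation in polynomial space

**Corollary 2** *For long-term EMDPs with decision rewards, $V^*$ can be approximated within additive error $\varepsilon$ in space polynomial in the input size and $1/\varepsilon$.*

**Proof** We may assume that $1/\varepsilon$ is an integer. Take $B$ from Proposition 4 for error $\varepsilon/2$. Let $W_r(n)$ be the optimal unnormalized value at $x_n$ with $r$ rounds and $H-|n|$ tests left. Then $W_0(n)=\hat{\mathcal R}(x_n)$, and
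$$W_r(n)=\max\Big\{\hat{\mathcal R}(x_n),\ \max_{a,\ 1\le k\le H-|n|}\Big[-kc(a)\|x_n\|+\sum_{\nu\in\mathbb N^{\mathcal O},\,|\nu|=k}\binom{k}{\nu}W_{r-1}\Big(n+\sum_o\nu_oe_{ao}\Big)\Big]\Big\}.$$
The multinomial coefficients equal $1$ for $k=1$. For $k\ge2$ they satisfy
$$\binom k\nu=\sum_{\nu'\le\nu,\ |\nu'|=\lfloor k/2\rfloor}\binom{\lfloor k/2\rfloor}{\nu'}\binom{\lceil k/2\rceil}{\nu-\nu'}.$$
The whole recursion has depth $O(B+\log(H+2))$. Its coefficients are at most $|\mathcal O|^H$, and $0\le W_r\le1$. By Lemma 4 we can compare $W_B(0)$ with each multiple of $\varepsilon/2$ in $[0,1]$ within the stated space. This suffices, because $V^*-\varepsilon/2\le W_B(0)\le V^*$. □

## Concluding remarks

Long-term policy existence for EMDPs is EXPTIME-complete, and it remains so when the numbers of states, tests and observations are all fixed. For decision rewards, polynomial space suffices if the answers are uniform or if the required precision is only polynomial.

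The closest works are (Sabbadin et al. 2007) and (Conitzer & Sandholm 2003). Proposition 2 strengthens the PSPACE-completeness theorem of the former to two states, and it gives the exact complexity for binary horizons. Corollary 1 shows that their expectation about long-term STATE DISAMBIGUATION does not hold. It does hold once answers may be non-uniform, unless PSPACE = EXPTIME.

Other EXPTIME-completeness results with binary counters concern countdown games (Jurdziński, Laroussinie & Sproston 2008), cost constraints in MDPs (Haase & Kiefer 2015), and optimal first actions in finite-horizon MDPs (Balaji et al. 2019). All three models have a visible control state, which an EMDP lacks. Arul and Reichert (2013) removed control states to prove that robot games on the integer line are EXPTIME-complete, and landing games are modelled on these. Our reduction needs three further properties: a random opponent, a gap of polynomial bit length, and a fixed number of moves.

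Brice et al. (2026) and Bovy et al. (2026) classify multi-environment POMDPs and their subclasses for unary horizons. Bordais and Raskin (2026) study MDPs with a fixed hidden environment and parity objectives. They approximate the value in polynomial space when probabilities are written in unary, and in exponential space in general. Corollary 2 is incomparable with their result. It allows binary probabilities, costs and deadlines, but it has no control state and its space bound is polynomial in $1/\varepsilon$. The principle behind it, that a few extra observations carry little information, goes back to Le Cam (1974).

We have not optimized the number of tests in Proposition 2 or the number of rounds in Proposition 4. Our hardness results and polynomial-space algorithms also do not cover the entropy reward proposed by Sabbadin et al.

## References

Arul, A., and Reichert, J. 2013. The complexity of robot games on the integer line. arXiv:1301.7700.

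Axelrod, B.; Garg, S.; Sharan, V.; and Valiant, G. 2020. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 442–451.

Axelrod, B.; Garg, S.; Han, Y.; Sharan, V.; and Valiant, G. 2024. On the statistical complexity of sample amplification. *Annals of Statistics* 52(6):2767–2790.

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the complexity of value iteration. In *ICALP*. arXiv:1807.04920.

Bordais, B., and Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. In *ICALP*. arXiv:2602.10938.

Borodin, A. 1977. On relating time and space to size and depth. *SIAM Journal on Computing* 6(4).

Bovy, E. M.; Probine, C.; Suilen, M.; Topcu, U.; and Jansen, N. 2026. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.

Brice, L.; Cano, F.; Chatterjee, K.; Henzinger, T. A.; and Muroya, S. 2026. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537.

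Conitzer, V., and Sandholm, T. 2003. Definition and complexity of some basic metareasoning problems. In *IJCAI*, 1099–1106.

Goldwasser, S.; Kalai, Y. T.; and Rothblum, G. N. 2015. Delegating computation: Interactive proofs for muggles. *Journal of the ACM* 62(4).

Haase, C., and Kiefer, S. 2015. The odds of staying on budget. In *ICALP*. arXiv:1409.8228.

Hesse, W.; Allender, E.; and Barrington, D. A. M. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences* 65(4).

Jurdziński, M.; Laroussinie, F.; and Sproston, J. 2008. Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science* 4(3).

Le Cam, L. 1974. On the information contained in additional observations. *Annals of Statistics* 2(4).

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4).

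Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* 31(2).

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).

Sabbadin, R.; Lang, J.; and Ravoanjanahary, N. 2007. Purely epistemic Markov decision processes. In *AAAI*.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2).
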